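# A Large Dimensional Analysis of Stein Variational Gradient Descent with the Median Heuristic: Variance Collapse Ends at $e^{\sqrt{p\log p}}$ Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent (SVGD) underestimates the variance of high dimensional targets. This article determines how many particles remove this effect when SVGD is run with its default kernel, the Gaussian kernel of bandwidth $\mathrm{med}^2/\log n$, on the standard Gaussian target in dimension $p$. From a Gaussian initialization narrower than the target, the variance of $n$ particles relaxes to $\kappa/(1+\kappa)$, where $\kappa=\frac{\log n}{p}\exp\big(\frac{\log^2n}{2p}\big)$, and stays there for much longer than the relaxation time. No polynomial number of particles avoids the collapse, and the smallest number that does is $\exp\big((1+o(1))\sqrt{p\log p}\big)$. Nothing is assumed about the evolved configuration.

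## I. Introduction

Stein variational gradient descent [1] approximates a probability distribution by $n$ deterministic particles. These are attracted to regions of high density and repel one another through a kernel. The default kernel is Gaussian, with a bandwidth given by the *median heuristic* of [1]: the squared median distance between particles, divided by $\log n$.

Much is known when $n$ grows and the kernel is fixed. The mean-field limit was studied in [2], [3]. Finite-particle rates in kernel Stein discrepancy were obtained in [4], [5], and uniform-in-time propagation of chaos was investigated in [6]. With a linear kernel, SVGD can match the covariance of a Gaussian target as soon as $n$ exceeds the dimension $p$ [7].

With the default kernel, however, the particles have far too small a variance when $p$ is large [8]–[10]. This *variance collapse* was related in [8] to a weakening of the repulsive force. The closest earlier work is that of Ba et al. [9], who computed the equilibrium variance for isotropic Gaussian targets. Their analysis takes $n$ proportional to $p$ and assumes that the converged particles are nearly orthogonal. To our knowledge, it has remained open how many particles the default algorithm needs to recover the variance of even a standard Gaussian, and whether polynomially many suffice.

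In this article we answer this question by following the particles from a random initialization, for every $n$ from $3$ to beyond the transition. The variance asymptotically obeys a linear differential equation with a single parameter $\kappa$. The transition occurs at $\log n\sim\sqrt{p\log p}$, so the required number of particles is superpolynomial but subexponential. We also find the profile of the transition. The results hold on a long but finite time interval, whose length is superpolynomial in $p$ near the transition.

For small $n$ we expand the kernel matrix around the common value of the pairwise distances. This technique is due to El Karoui [11] and was applied to SVGD in [9]. For large $n$ the expansion fails. We then couple the particles to a rotation-invariant system, as in propagation of chaos [12], and separate low from high degree spherical harmonics, as in [13]. The main difficulty is that the linearized dynamics have coefficients polynomially large in $p$, so their signs must be used.

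Section II states the problem and Section III the main results. Section IV discusses special cases and Section V concludes. The theorems are proved in the Supplementary Material.

*Notations*: $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map, and $\|\cdot\|_F$ is the Frobenius norm. We write $\langle f\rangle=\frac1n\sum_if_i$. All limits are as $p\to\infty$, with $n=n(p)$. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in time and in the particle indices.

## II. Problem statement

For a target $\pi$ on $\mathbb R^p$, the continuous-time SVGD dynamics are
$$\frac{dx_i}{ds}=\frac1n\sum_{j=1}^n\big[k(x_j,x_i)\nabla\log\pi(x_j)+\nabla_{x_j}k(x_j,x_i)\big],\qquad k(x,x')=e^{-\|x-x'\|^2/h}.$$
At each time, the median heuristic sets $h=M/L$. Here $L\triangleq\log n$, and $M$ is the median of the numbers $\|x_i-x_j\|^2$, $i<j$. When there are two middle values, any locally Lipschitz choice between them is allowed.

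We take $\pi=\mathcal N(0,I_p)$, rescale time as $t=s/n$, and put $b\triangleq2/h=2L/M$. The dynamics become
$$\dot x_i=-x_i+\sum_{j\ne i}f(x_i,x_j),\qquad f(x,x')\triangleq e^{-b\|x-x'\|^2/2}\,\big(bx-(1+b)x'\big).\tag{1}$$
The vector field is locally Lipschitz where $M>0$. Existence of the solution on the intervals below is part of what we prove.

With $\bar x=\langle x\rangle$ and $y_i=x_i-\bar x$, the quantity of interest is the variance per coordinate,
$$v(t)\triangleq\frac1p\big\langle\|y(t)\|^2\big\rangle ,$$
whose correct value is $1$.

## III. Main results

### A. Model and assumptions

Define
$$\gamma\triangleq\frac{L}{\sqrt p},\qquad \kappa\triangleq\frac Lp\,e^{\gamma^2/2},\qquad v_*\triangleq\frac{\kappa}{1+\kappa},\qquad c_n\triangleq1-\frac1n .$$

**Assumption 1 (Initialization).** The $x_i(0)$ are independent with law $\mathcal N(0,v_0I_p)$, for a fixed $v_0\in(0,1)$.

**Assumption 2 (Growth Rate).** $n\ge3$ and $\kappa\le\log p$.

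Since $\kappa$ increases with $n$, Assumption 2 covers every $n$ up to a value at which $v_*\to1$. It implies $\gamma^2\le2\log p$ for large $p$.

### B. Asymptotic behavior of the variance

Our deterministic approximation of $v(t)$ is
$$\hat v(t)\triangleq v_*+(c_nv_0-v_*)\,e^{-2c_n(1+\kappa)t}.\tag{2}$$

**Theorem 1 (Asymptotic Approximation).** *Let Assumptions 1 and 2 hold. Then, in probability and uniformly over $0\le t\le\log^2p$,*
$$\frac{v(t)}{\hat v(t)}\to1,\qquad \max_i\left\|\frac{y_i(t)}{\sqrt{p\,\hat v(t)}}-\frac{y_i(0)}{\sqrt{p\,\hat v(0)}}\right\|\to0 .$$

To leading order, SVGD therefore only rescales its initial sample. For $t\ge\log p$ we have $\hat v(t)\sim v_*$, since $e^{-2c_nt}\le p^{-4/3}$ and $v_*\ge1/(2p)$. The next result shows that this state persists.

**Theorem 2 (Persistence).** *The conclusions of Theorem 1 hold uniformly over $0\le t\le T_n$, where $T_n=p^{2/5}$ if $\log n<\log^7p$, and $T_n=n^{1/1500}$ otherwise.*

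**Remark 1 (Self-Interaction).** Up to the factors $c_n$, (2) solves $\dot v=-2v+2\kappa(1-v)$. The second term is the collective force, which drives the variance to its correct value. The first comes from the diagonal $k(x_i,x_i)=1$ and disappears in the usual mean-field limit. The median heuristic makes a typical off-diagonal entry equal to $1/n$, so the diagonal remains competitive even for very large $n$.

**Corollary 1 (Particle Threshold).** *Let Assumption 1 hold and $n\ge3$. In probability and uniformly over $\log p\le t\le T_n$:*

1. *if $\log^2n\le p\,(\log p-2\log\log p)$, then $v(t)\to0$;*
2. *if $\log^2n=p\,(\log p-\log\log p+2w+o(1))$ with $w\in\mathbb R$, then $v(t)\to e^w/(1+e^w)$;*
3. *if $n=\lceil e^{\sqrt{p\log p}}\rceil$, then $v(t)\to1$.*

*Proof.* Write $\kappa=\gamma e^{\gamma^2/2}/\sqrt p$. The three cases give $\kappa\le(\log p)^{-1/2}$, $\kappa\to e^w$ and $\kappa\sim\sqrt{\log p}$, respectively. Assumption 2 holds in each case, and Theorem 2 applies. ∎

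In the first case $v(t)\le v_0+o(1)$ on all of $[0,T_n]$, so early stopping does not help. In the third, each centered particle is within $o(\sqrt p)$ of $y_i(0)/\sqrt{v_0}$, and these vectors form a centered exact sample of the target.

**Remark 2 (Role of Distance Fluctuations).** The pairwise distances are asymptotically equal throughout the range of Assumption 2. Replacing them by their median would nevertheless lose the factor $e^{\gamma^2/2}$ and suggest a threshold exponential in $p$. Their relative fluctuations, of order $p^{-1/2}$, are multiplied by $\log n$ inside the kernel, and it is these fluctuations that end the collapse.

## IV. Special cases and further discussions

### A. Some limiting cases

*1) Polynomially many particles.* If $\log n=o(\sqrt p)$, then $v_*\sim\log n/p$. The number of particles must be squared to double the variance.

*2) Half of the variance.* Solving $\kappa=1$ gives $n\approx10^8$ for $p=100$ and $n\approx3\cdot10^{31}$ for $p=1000$. These figures are evaluations of the asymptotic formula.

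*3) Starting from an exact sample.* When $\log n<\log^7p$, the proof works for every fixed $v_0>0$. In particular, SVGD started from an exact sample of the target shrinks its variance from $1$ to $(1+o(1))\log n/p$.

### B. Scope of the results

For large $n$, the condition $v_0<1$ ensures that the collective force is repulsive. Inner particles are then pushed outward faster than outer ones, and the cloud concentrates on a sphere. We make no claim for $v_0\ge1$ in that regime, for $\kappa>\log p$, or for the limit $t\to\infty$ at fixed $n$ and $p$. In the original time variable the horizon is $nT_n$, which exceeds the horizon $n$ used for the continuous-time Stein discrepancy rates in [5].

## V. Concluding remarks

We have obtained the variance of SVGD with the median heuristic on the standard Gaussian target, up to and across the point where the collapse ends. Even for this target, the default algorithm needs $\exp\big((1+o(1))\sqrt{p\log p}\big)$ particles on the time scales considered. The cause is the weight that the median heuristic leaves on the diagonal of the kernel matrix. Anisotropic targets, discrete time steps and the infinite time limit require further arguments and are left open.

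---

# Supplementary Material

Each proof is deterministic on an event of probability tending to one. We impose a few inequalities up to the first time one of them fails, and show that they hold strictly there. These inequalities also keep the particles bounded and $M$ away from zero, so the solution continues.

We use the following consequence of variation of constants.

**(V)** If $\dot w=a_0-a_1w+\chi(t)w$, with $a_0\ge0$ and $w(0)>0$, then $w(t)$ is within a factor $\exp\int_0^t|\chi|$ of the solution for $\chi=0$.

## Appendix A. Proof of Theorems 1 and 2 for $L<\log^7p$

Let $\epsilon=\log^5p/\sqrt p$. By Bernstein's inequality and a union bound, with probability tending to one,
$$x_i(0)^{\sf T}x_j(0)=v_0p\,\big(1_{i=j}+O(\epsilon/\log p)\big)\quad\text{for all }i,j.$$
Let $\sigma$ be the mean of the squared pairwise distances, so that $v=c_n\sigma/(2p)$. For $i\ne j$, let $e_{ij}=\|x_i-x_j\|^2/\sigma-1$. We work on $[0,p^{2/5}]$ as long as
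$$\max|e_{ij}|\le\epsilon,\qquad\|\bar x\|^2\le2\sigma,\qquad b\le2.\tag{3}$$

Put $\eta_{ij}=nk(x_i,x_j)-1$ for $i\ne j$, $\eta_{ii}=0$, and $\eta_i=\frac1n\sum_j\eta_{ij}$. Since $M=\sigma(1+O(\epsilon))$,
$$\eta_{ij}=-L\,(e_{ij}+1-M/\sigma)+O(L^2\epsilon^2),\qquad i\ne j.\tag{4}$$
Equation (1) reads exactly
$$\dot x_i=(b-c_n)y_i-(1+c_n)\bar x+\rho_i,\qquad \rho_i=\eta_i(by_i-\bar x)-\frac{1+b}n\sum_l\eta_{il}y_l ,$$
and $\|\rho_i\|=O(L\epsilon\sqrt\sigma)$. Hence
$$\frac{\dot\sigma}\sigma=2(b-c_n)+O(L\epsilon),\qquad\frac d{dt}\frac{y_i}{\sqrt\sigma}=O(L\epsilon),\qquad\frac d{dt}\frac{\bar x}{\sqrt\sigma}=-(1+b)\frac{\bar x}{\sqrt\sigma}+O(L\epsilon).\tag{5}$$
The scalar $\bar x^{\sf T}y_i/\sigma$ satisfies the same damped equation as $\bar x/\sqrt\sigma$. It follows that $\|\bar x\|^2\le(1+o(1))\sigma$ and $\bar x^{\sf T}y_i=O(L\epsilon\sigma)$.

Double centering the matrix of squared distances gives $(y_i-y_j)^{\sf T}y_l=\frac\sigma2(1_{l=i}-1_{l=j})+O(\epsilon\sigma)$. Therefore
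$$2(y_i-y_j)^{\sf T}\rho_i/\sigma=b\eta_i+(1+b)\eta_{ij}/n+O(L^2\epsilon^2).$$
Let $(\mathcal Ae)_{ij}=\frac1n\big(\sum_{l\ne i}e_{il}+\sum_{l\ne j}e_{jl}\big)$. By (4) and (5),
$$\dot e=-L\Big(b\mathcal A+\frac{2(1+b)}n\Big)e+\text{(a constant array)}+O(L^2\epsilon^2).$$

Symmetric off-diagonal arrays split into three eigenspaces of $\mathcal A$:

- the constants;
- the arrays $s_i+s_j$ with $\sum_is_i=0$, with eigenvalue $1-2/n$;
- the arrays with zero row sums, with eigenvalue $0$.

The three projections are bounded in the maximum norm, uniformly in $n\ge3$, because $s_i=\frac1{n-2}\sum_{l\ne i}e_{il}$ for a centered array. The array $e$ is centered, and its two remaining components are damped at nonnegative scalar rates. Thus
$$\max|e_{ij}|=O\big(\epsilon/\log p+p^{2/5}L^2\epsilon^2\big)=o(\epsilon).$$

Finally, $bv=c_n(L/p)(1+O(\epsilon))$, so (5) gives
$$\dot v=2c_n(L/p-v)+O(L\epsilon)v.$$
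Here $p^{2/5}L\epsilon\to0$, $\kappa\sim L/p$ and $p^{2/5}\kappa\to0$. By (V), $v/\hat v\to1$. In particular $b\le1+o(1)$, so (3) never fails. The statement on $y_i$ follows from the middle equation of (5). ∎

## Appendix B. Proof of Theorem 1 for $L\ge\log^7p$

Every fixed power of $p$ is now $n^{o(1)}$. We set $T=\log^2p$. The symbol $\zeta$ denotes a deterministic quantity $n^{-1/200+o(1)}$, which may change from line to line.

### A. Preliminaries

Let $u,u'$ be independent and uniform on the unit sphere. By the Funk–Hecke formula [14], the operator with kernel $e^{\beta u^{\sf T}u'}$ multiplies spherical harmonics of degree $\ell$ by
$$\lambda_\ell(\beta)=\sum_{s\ge0}\frac{\Gamma(p/2)\,(\beta/2)^{2s+\ell}}{s!\,\Gamma(s+\ell+p/2)}.$$
Comparing terms gives
$$0<\lambda_{\ell+1}\le\frac\beta p\lambda_\ell,\qquad\lambda_\ell'=\lambda_{\ell+1}+\frac\ell\beta\lambda_\ell,\qquad\lambda_1=\frac\beta p(\lambda_0-\lambda_2).\tag{6}$$
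Integrating $\lambda_0'/\lambda_0$ yields $\lambda_0(L)=e^{\gamma^2/2}(1+O(\gamma^4/p))$.

The directions $u_i=x_i(0)/\|x_i(0)\|$ are independent, uniform, and independent of the norms. Define $r_i(0)$ by rounding $\log\|x_i(0)\|$ to a grid of mesh $n^{-1/4}$ and exponentiating. A *shell* is a maximal set of indices sharing the same $r_i(0)$, and $n_s$ is the size of shell $s$.

Let $m=\lfloor L/(40\log p)\rfloor$. Let $Y(u)$ be the vector of an orthonormal basis of the polynomials of degree at most $m+4$ on the sphere. Its dimension satisfies $N\le(p+1)^{m+4}=n^{1/40+o(1)}$, and $\|Y(u)\|^2=N$ by rotation invariance. Put $G_s=\sum_{j\in s}Y(u_j)Y(u_j)^{\sf T}-n_sI$.

With probability tending to one, the following hold.

- **(E1)** All $|\log(r_i(0)/\sqrt{v_0p})|$, and all $|u_i^{\sf T}u_j|$ with $i\ne j$, are at most $3\sqrt{L/p}$. In particular, there are at most $n^{1/4}$ shells.
- **(E2)** The middle values of the $u_i^{\sf T}u_j$, $i<j$, are $O(n^{-1/2})$, and at least three quarters of these products are at most $3/\sqrt p$.
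- **(E3)** $\|G_s\|\le n^{1/6}\sqrt{n_s}$ for every shell. In particular, $\sum_s\|G_s\|\le n^{19/24}$.

Indeed, (E1) follows from the usual tail bounds and a union bound. (E2) follows from Chebyshev's inequality, since the products are pairwise independent. For (E3), condition on the norms. Then $\mathbb E\sum_s\|G_s\|_F^2/n_s\le n^{1/4}N^2=o(n^{1/3})$, and Markov's inequality applies.

### B. A rotation-invariant reference system

Let $z_i=r_i(t)u_i$ solve $\dot z_i=-z_i+\Phi(z_i)$, where $\Phi(x)=\sum_j\mathbb E f(x,r_ju')$. In $f$ we use the bandwidth $b(t)$ of the *true* system, which avoids linearizing the median. By (6), $\Phi(x)=a(\|x\|)x$, with
$$a(r)=b\sum_je^{-b(r^2+r_j^2)/2}\big[(1-q_j)\lambda_0(brr_j)+q_j\lambda_2(brr_j)\big],\qquad q_j=\frac{(1+b)r_j^2}p.\tag{7}$$
All the radii solve $\dot r=(a(r)-1)r$, so their order and the shells are preserved. Let $r_-$ and $r_+$ be the smallest and largest radii, and set
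$$\nu=r_-^2/p,\qquad\varepsilon=\log(r_+/r_-),\qquad\tilde\varepsilon=\varepsilon+1/p,\qquad\delta_i=x_i-z_i,\qquad\alpha_i=u_i^{\sf T}\delta_i .$$
We work on $[0,T]$ as long as
$$\max_i\|\delta_i\|\le n^{-1/300},\qquad\frac L{2p}\le\nu\le1-\frac1{2\log p},\qquad\varepsilon\le7\sqrt{L/p}.\tag{8}$$

Then $\|x_i-x_j\|^2=2r_-^2(1-u_i^{\sf T}u_j+O(\tilde\varepsilon))$, and (E2) gives
$$br_ir_j=L(1+O(\tilde\varepsilon)),\qquad L/(2p)\le b\le3,\qquad q_j=\nu+O(\tilde\varepsilon+L/p)<1.\tag{9}$$
Define $\omega_i=\sqrt{n\lambda_0(L)}\,e^{-br_i^2/2}$. Then $\omega_i^2=\lambda_0(L)e^{O(L\tilde\varepsilon)}=n^{o(1)}$. From (6), (7) and (9),
$$a_i\triangleq a(r_i)=b(1-\nu)\,\omega_i\langle\omega\rangle\big(1+O(p^{-1/5})\big),\qquad\text{so that}\quad b\,\omega_i\langle\omega\rangle\le3a_i\log p.\tag{10}$$

Both terms in the bracket of (7) are positive, and $0\le\beta\lambda_\ell'/\lambda_\ell\le\ell+\beta^2/p$. On $[r_-,r_+]$ we therefore have
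$$A(r)\triangleq-ra'(r)=\big(br^2-O(1+\gamma^2)\big)a(r)\ge La(r)/2.\tag{11}$$
Write $A_i=A(r_i)$ and $\bar a=a(r_-)=\max_ia_i$. By (11),
$$\dot\varepsilon=a(r_+)-\bar a\le-\bar a\,(1-e^{-L\varepsilon/2})\le-\tfrac13\bar a\min(1,L\varepsilon).\tag{12}$$
The third condition in (8) thus never fails. Also, $\bar a\varepsilon\le-3\dot\varepsilon\max(\varepsilon,1/L)$, so
$$\int_0^t\bar a=t+\log\frac{r_-(t)}{r_-(0)}\le t+O(1),\qquad\int_0^t\bar a\sqrt p\,\varepsilon=O(1+\gamma).\tag{13}$$

### C. Linearization

Let $(H\delta)_i=\sum_{j\ne i}\partial_2f(z_i,z_j)\delta_j$, where $\partial_2$ is the Jacobian in the second argument at fixed $b$.

**Lemma 1.** *Under (8),*
$$\dot\delta_i=(a_i-1)\delta_i-A_i\alpha_iu_i+(H\delta)_i+O(\zeta).\tag{14}$$
*Moreover, with $\mathbf s=\langle\omega\delta\rangle$, $\mathbf w=\langle\omega\alpha u\rangle$ and $g=L\big(b-(1+b)L/p\big)\ge0$,*
$$(H\delta)_i=\omega_i\big[(1+b)(L\mathbf w-\mathbf s)-g\langle\omega\alpha\rangle u_i\big]+(R\delta)_i,\qquad\|R\|\le1+\bar a(1+\sqrt p\,\varepsilon)\log^3p.\tag{15}$$

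*Proof.* The sign of $g$ follows from (8) and $b=L(1+O(\tilde\varepsilon))/(\nu p)$.

*Step 1: from sums to integrals.* With $\beta=br_ir_j\le2L$,
$$k(r_iu,r_ju')=\frac{\omega_i\omega_j}{n\lambda_0(L)}\,e^{\beta u^{\sf T}u'}.$$
Replace the exponential by its Taylor polynomial of degree $m$. The error is at most $\sum_{\ell>m}p^{-\ell/5}\le\zeta$ in two senses.

- At $(u_i,u_j)$ with $i\ne j$, the term of order $\ell$ is at most $(6eL\sqrt{L/p}/\ell)^\ell$, by (E1).
- In $L^2(du')$ for fixed $u$, it is at most $(e\beta\sqrt{2/(\ell p)})^\ell$, since $\mathbb E(u^{\sf T}u')^{2\ell}\le(2\ell/p)^\ell$.

For $\ell>m$, both bases are at most $p^{-1/5}$.

After this replacement, $f$, $\partial_1f$ and $\partial_2f$ are polynomials of degree at most $m+2$ in each of $u,u'$. They are bounded on the whole sphere by $n^{-1+1/40+o(1)}$, so the terms $j=i$ are negligible. For any such polynomial $\varphi$,
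$$\Big|\sum_{j\in s}\varphi(u_j)-n_s\mathbb E\varphi\Big|\le\|G_s\|\,\|\varphi\|_{L^2}.$$
Summing over shells with (E3) gives
$$\sum_{j\ne i}f(z_i,z_j)=\Phi(z_i)+O(\zeta),\qquad\sum_{j\ne i}\partial_1f(z_i,z_j)=\nabla\Phi(z_i)+O(\zeta),\qquad\langle\omega uu^{\sf T}\rangle\preceq\frac{2\langle\omega\rangle}pI.\tag{16}$$
Here $\nabla\Phi(z_i)=a_iI-A_iu_iu_i^{\sf T}$. On the segment from $(z_i,z_j)$ to $(x_i,x_j)$, the first and second derivatives of $f$ are at most $n^{-1+o(1)}$. The quadratic remainder in (1) is thus at most $n^{-1/150+o(1)}$, which proves (14).

*Step 2: the operator on the sphere.* Let $K$ have kernel $e^{\beta u^{\sf T}u'}/\lambda_0(L)$, and let $P_\ell$ be the projection on harmonics of degree $\ell$. Both act coordinatewise on vector fields. By (6) and (9),
$$K=k_0P_0+k_1P_1+O(\gamma^2/p),\qquad k_0=1+O(\gamma^2\tilde\varepsilon),\qquad k_1=\frac Lp\big(1+O((1+\gamma^2)\tilde\varepsilon)\big).$$
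Let $U$ be the isometry $\alpha\mapsto\alpha u$ from scalar to vector fields, and let $S$ have kernel $K(u,u')\,u'u^{\sf T}$. Then $\partial_2f(r_iu,r_ju')$ is $\omega_i\omega_j/n$ times the kernel of
$$B_{ij}=-(1+b)K+b^2r_i^2\,UU^*K-b\beta\,UKU^*-(1+b)\beta S+(1+b)br_j^2\,KUU^* .$$

We need three bounds:
$$\|U^*P_0\|=p^{-1/2},\qquad\|U^*P_1-P_0U^*\|\le\sqrt{2/p},\qquad\|S\|=O\big((1+\gamma^2)/p\big).\tag{17}$$
The first is immediate. For the second, write $P_1\delta=Qu$. Then $\|P_1\delta\|_{L^2}=\|Q\|_F/\sqrt p$, $\mathbb E[u^{\sf T}\delta]=\operatorname{tr}Q/p$, and $\operatorname{Var}(u^{\sf T}Qu)\le2\|Q\|_F^2/p^2$.

For the third, take fields $\eta,\delta$ of unit $L^2$ norm. The inner product of $\eta$ with $S\delta$ equals that of the matrix field $\eta u^{\sf T}$ with $K(u\delta^{\sf T})$. The part $P_0$ contributes $O(1/p)$, because $\|\mathbb E[\eta u^{\sf T}]\|_F\le p^{-1/2}$. Degrees at least two contribute $O(\gamma^2/p)$. The part $P_1$ contributes
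$$k_1\,p\sum_{c,d,e}\mathbb E[\eta_cu_du_e]\;\mathbb E[\delta_du_cu_e].$$
By the variance bound above, the first tensor is $\mathbb E[\eta_c]1_{d=e}/p$ plus a tensor of norm at most $\sqrt2/p$, and similarly for the second. The two leading parts have norm at most $p^{-1/2}$ and inner product $O(p^{-2})$. The sum is therefore $O(p^{-3/2})$, and the contribution is $O(\gamma/p)$. This proves (17).

Call an operator negligible if its norm is $O\big(b(1+\gamma)^3(1+\sqrt p\,\varepsilon)\big)$. Use (9), (17) and its adjoint, $L=\gamma\sqrt p$ and $L/p\le2b$. Up to negligible operators, the five terms of $B_{ij}$ equal, in order,
$$-(1+b)P_0,\qquad0,\qquad-bL\,UP_0U^*,\qquad0,\qquad(1+b)L\Big(P_0UU^*+\frac LpUP_0U^*\Big).$$
Their sum is $B=(1+b)(LP_0UU^*-P_0)-g\,UP_0U^*$.

*Step 3: back to the particles.* The kernel of $B$ gives the explicit part of (15). Let $\mathcal R$ be the operator with blocks $\omega_i\omega_j(B_{ij}-B)/n$, acting on $n$-tuples of vector fields. By (10),
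$$\|\mathcal R\|\le\langle\omega^2\rangle\max_{i,j}\|B_{ij}-B\|=O\big(\bar a(1+\sqrt p\,\varepsilon)\log^{5/2}p\big).$$
Let $\mathcal R_m$ be its truncation from Step 1, so that $\|\mathcal R_m-\mathcal R\|\le\zeta$. Let $\mathcal E$ take one polynomial field per shell and evaluate it at the directions $u_i$ of that shell. By Step 1, $R=\mathcal E\mathcal R_m\mathcal E^*+O(\zeta)$.

On the shells with $n_s\ge n^{1/3}$, (E3) gives $\|\mathcal E\|^2\le2$. The other shells contain at most $n^{7/12}$ particles. Their rows and columns have Frobenius norm at most $n^{19/24-1+1/40+o(1)}=o(1)$. Thus $\|R\|\le2\|\mathcal R\|+o(1)$, which proves (15). ∎

### D. Stability

The large term $L\mathbf w$ in (15) has no sign. We absorb it by giving more weight to the radial errors $\alpha_i$. Let $\Theta=48\log p$ and $\mathcal N=\langle\|\delta\|^2+\Theta\alpha^2\rangle$. Pair (14) with $\delta_i+\Theta\alpha_iu_i$, average over $i$, and drop the nonpositive term containing $g$:
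$$\tfrac12\dot{\mathcal N}\le\big(\bar a+(1+\Theta)\|R\|\big)\mathcal N+\zeta\sqrt{\mathcal N}-(1+\Theta)\langle A\alpha^2\rangle+(1+b)(L\mathbf w-\mathbf s)^{\sf T}(\mathbf s+\Theta\mathbf w).$$
Since $x^{\sf T}y\le\|x+y\|^2/4$ and $b\le3$, the last term is at most $(L+\Theta)^2\|\mathbf w\|^2\le2L^2\|\mathbf w\|^2$. By Cauchy–Schwarz, (16), and (9)–(11),
$$2L^2\|\mathbf w\|^2\le\frac{4L^2}p\langle\omega\rangle\langle\omega\alpha^2\rangle\le24L\log p\,\langle a\alpha^2\rangle\le\Theta\langle A\alpha^2\rangle .$$
The last two terms thus have a nonpositive sum. By (13) and (15),
$$\int_0^t\big(\bar a+(1+\Theta)\|R\|\big)=O(\log^6p)=o(L).$$
The initial errors are at most $n^{-1/4+o(1)}$, so Grönwall's lemma gives $\sqrt{\mathcal N}\le\zeta$.

The blocks of $H$ are at most $n^{-1+o(1)}$, hence $\|(H\delta)_i\|\le\zeta$. Now (14) gives $\frac d{dt}\|\delta_i\|\le\bar a\|\delta_i\|+\zeta$, and (13) yields $\max_i\|\delta_i\|\le\zeta$. The first condition in (8) never fails.

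### E. The variance

Put $\kappa_t=\bar a\nu/(1-\nu)$. Since $\dot\nu=2(\bar a-1)\nu$,
$$\dot\nu=2\kappa-2(1+\kappa)\nu+\chi\nu,\qquad\chi=2\bar a\,(1-\kappa/\kappa_t).$$
By (9) and (10),
$$\kappa_t=\frac Lp\,\langle\omega\rangle\max_i\omega_i\,\big(1+O(p^{-1/5})\big)=\kappa\,e^{O(L\varepsilon+p^{-1/5})}.\tag{18}$$

While $L\varepsilon$ is large we need a better lower bound. By (E2), at least a quarter of the pairs satisfy both $\|x_i-x_j\|^2\le M$ and $u_i^{\sf T}u_j\le3/\sqrt p$. For these pairs $k(z_i,z_j)\ge1/(2n)$, so $\omega_i\omega_j\ge\lambda_0(L)e^{-6\gamma}/2$. Summing over them bounds $\langle\omega\rangle^2$ from below and gives $\kappa/\kappa_t=O(e^{6\gamma})$.

By (12), the times at which $\varepsilon>1/p$ contribute $O(\sqrt{L/p}+\log p/L)$ to $\int\bar a$. At the other times, (18) gives $\kappa/\kappa_t=1+O(p^{-1/5})$. Therefore
$$\int_0^t|\chi|=O\Big(e^{6\gamma}\Big(\sqrt{\tfrac Lp}+\frac{\log p}L\Big)+p^{-1/5}T\Big)=O(\log^{-6}p).$$
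In the last step we used $L\ge\log^7p$ when $\gamma\le1$. When $\gamma>1$, we used $L\ge\sqrt p$ and $e^{6\gamma}=p^{o(1)}$.

By (V), $\nu=\hat v\,(1+O(\log^{-6}p))$. Since $(1-o(1))L/p\le\hat v\le1-1/(1+\log p)$, the second condition in (8) never fails. Finally, (E1) gives $\|\bar x\|=o(r_-)$. Thus $y_i(t)/\sqrt{p\,\hat v(t)}=u_i+o(1)$, which proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2 for $L\ge\log^7p$

By (13), $\int_0^{T/2}\bar a\ge T/2-\log p$. Then (12) gives $\varepsilon\le1/n$ on $[T/2,T]$. At time $T$ we reset all reference radii to $r=r_-$, which preserves $\max_i\|\delta_i\|\le\zeta$. We continue on $[T,T_n]$ as long as (8) holds, so that (14) remains valid.

Let $\xi$ denote a quantity $n^{-1/300+o(1)}$. By (E2) and (8), $br_i^2=L+O(\xi)$ for $t\ge T/2$. With $\lambda_\ell=\lambda_\ell(L)$, equation (7) gives
$$\dot\nu=\frac{2L}p\Big[\lambda_0-\Big(\nu+\frac Lp\Big)(\lambda_0-\lambda_2)\Big]-2\nu+O(\xi).$$
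The main part is affine in $\nu$, with slope at most $-2$ and root $\nu_\infty=v_*(1+O(p^{-1/5}))$. Hence
$$|\nu(t)-\nu_\infty|\le e^{-t}+\xi\qquad(t\ge T).\tag{19}$$
Only the first condition in (8) remains to be checked.

Write (14) as $\dot\delta=J(t)\delta+O(\zeta)$. Let $J_\infty$ be the matrix $J$ evaluated at $br^2=L$ and $\nu=\nu_\infty$, where $a=1$. When $br^2=L$, the entries $k(z_i,z_j)$ do not depend on $\nu$, and their row sums are $O(p)$ by Step 1 of Lemma 1. The matrix $J$ is then affine in $b=L/(\nu p)$, with coefficients of norm $p^{O(1)}$. By (19),
$$|a-1|+\|J(t)-J_\infty\|\le p^{O(1)}e^{-t}+\xi.\tag{20}$$

**Lemma 2.** *There is a matrix $J'$ with $\|J'-J_\infty\|\le\zeta$ and $\sup_{t\ge0}\|e^{tJ'}\|\le p^{O(1)}$.*

*Proof.* The counterpart of $J_\infty$ on the sphere is $\mathcal J=-A\,UU^*+\mathcal H$. Here $A\ge L/2$, the operator $\mathcal H$ has kernel $n\,\partial_2f(ru,ru')$, and $\|\mathcal J\|\le p^{O(1)}$. Put $\vartheta=(1+b)/b$. Since $f=-(\vartheta\nabla_x+x)k$,
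$$\mathcal H\delta=-(\vartheta\nabla+x)\phi\,\big|_{x=ru},\qquad\phi(x)=n\,\mathbb E\big[\delta(u')^{\sf T}\nabla_2k(x,ru')\big].$$

The space of vector fields is the orthogonal sum of the divergence-free tangent fields and of blocks spanned by $Zu$ and $\nabla_{\mathbb S}Z/\sqrt\mu$. Here $Z$ runs over an orthonormal basis of spherical harmonics, $\ell$ is its degree, $\mu=\ell(\ell+p-2)$, and $\nabla_{\mathbb S}$ is the spherical gradient. For $\ell=0$ only the first field is present. On divergence-free tangent fields, $\phi=0$.

Let $F,F_1,F_{12}$ be the value, first partial derivative and mixed partial derivative at $(r,r)$ of the kernel $(\rho,\rho')\mapsto ne^{-b(\rho^2+\rho'^2)/2}\lambda_\ell(b\rho\rho')$. This kernel is positive semidefinite, so $FF_{12}\ge F_1^2$. With $\psi=\sqrt\mu/r$, integration by parts shows that $\mathcal J$ acts on the block as
$$\mathcal J_\ell=-\begin{pmatrix}A+\vartheta F_{12}+rF_1&\psi(\vartheta F_1+rF)\\ \vartheta\psi F_1&\vartheta\psi^2F\end{pmatrix}.$$
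Its determinant is $\vartheta\psi^2\big[AF+\vartheta(FF_{12}-F_1^2)\big]\ge0$.

For the trace, write $F_1=-brF(1-\theta)$, where $0\le\theta=\lambda_\ell'/\lambda_\ell\le\ell/L+L/p$. Then
$$\vartheta F_{12}+rF_1\ge LF(1-\theta)\big[(1+b)(1-\theta)-1\big].$$
For $\ell=0$ the right side is nonnegative, because $g\ge0$. For $\ell\ge1$ it is at least $-LF\theta\ge-(\ell+\gamma^2)F$, whereas $\vartheta\psi^2F\ge\ell(p-1)F/L\ge(\ell+\gamma^2)F$. Thus $\operatorname{tr}\mathcal J_\ell\le-A$.

The eigenvalues can therefore be labeled so that $\operatorname{Re}\tau_1\le0$ and $\operatorname{Re}\tau_2\le-A/2$. The identity
$$e^{t\mathcal J_\ell}=e^{\tau_1t}I+(\mathcal J_\ell-\tau_1I)\int_0^te^{\tau_1(t-s)+\tau_2s}\,ds$$
gives $\sup_t\|e^{t\mathcal J}\|\le p^{O(1)}$.

Let $V$ be the sum of the blocks with $\ell\le m+3$, and let $\Pi$ be the orthogonal projection on $V$. Fields in a block of degree $\ell$ have coordinates of harmonic degrees $\ell\pm1$. So $V$ consists of polynomials of degree at most $m+4$, and the truncation of $\mathcal H$ from Step 1 annihilates the remaining blocks. It follows that $\|\mathcal H-\mathcal H\Pi\|\le\zeta$.

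Now let $\mathcal E$ evaluate one polynomial field at all the $u_i$, with the norm $\langle\|\cdot\|^2\rangle^{1/2}$ on its range. By (E3), $\mathcal E^*\mathcal E=I+O(\zeta)$. By Step 1, $H=\mathcal E\mathcal H\Pi\mathcal E^*+O(\zeta)$. The radial projection $\delta_i\mapsto\alpha_iu_i$ preserves $\mathcal EV$, and hence its orthogonal complement. Define $J'$ as $\mathcal E\mathcal J\mathcal E^{-1}$ on $\mathcal EV$, and as $-A$ times the radial projection on the complement. This matrix has both required properties. ∎

By (20) and Lemma 2,
$$p^{O(1)}\int_T^{t}\|J-J'\|\le p^{O(1)}\big(e^{-T}+T_n\xi\big)=o(1).$$
Duhamel's formula for $J'$ then gives $\langle\|\delta\|^2\rangle^{1/2}\le T_n\zeta$. Returning to (14),
$$\tfrac d{dt}\|\delta_i\|\le|a-1|\,\|\delta_i\|+T_n\zeta .$$
Since $\int_T^t|a-1|=o(1)$, we obtain
$$\max_i\|\delta_i\|\le T_n^2\zeta=n^{2/1500-1/200+o(1)}=o(n^{-1/300}).$$
Thus (8) holds up to time $T_n$. By (19) and (E1), $y_i(t)/\sqrt{p\,\hat v(t)}=u_i+o(1)$ on $[T,T_n]$, which proves Theorem 2. ∎
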